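# Multiclass Guardedness and How Far It Transfers

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept erasure is certified against one classifier, but the erased representation is then used by another, often with many more labels. Ravfogel, Goldberg and Cotterell showed that a certificate against binary linear classifiers can fail for multiclass ones. We determine how large the adversary must be. Suppose that no $k$-class linear classifier separates two groups by more than $\varepsilon$ in total variation. We prove that the worst-case separation by a $K$-class linear classifier is $(\varepsilon+2^{-k})^{\Theta(k/K)}$, up to constant factors. Guardedness therefore transfers up to $K\asymp k\min\{k,\log(1/\varepsilon)\}$ classes, for every distribution in every dimension. Beyond this threshold the concept can be recovered almost entirely, even in dimension $O(\log^2(1/\varepsilon)\log k)$. When $K/k\ll\log(1/\varepsilon)\ll k$, we find the exact exponent of $\varepsilon$, which is $\frac2\pi\arcsin\frac{k}{2K-k}$. Finally, recovery with no error at all, from arbitrarily well guarded representations, takes $2^{\Theta(k)}$ classes.

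## 1 Introduction

Concept erasure edits a neural representation so that an attribute, such as gender, can no longer be read from it. Linear methods are widely used because they are cheap and come with guarantees (Ravfogel et al., 2020, 2022; Belrose et al., 2023). These guarantees concern a probe that predicts the attribute. The user, however, cares about a different classifier, such as a profession tagger or a language-modeling head.

Ravfogel et al. (2023) formalized this mismatch. Under suitable notions of guardedness, they showed that a binary downstream classifier inherits the guarantee. They also showed that a multiclass classifier can reveal the erased concept, and they advised choosing the adversary with care. This leaves open which adversary to choose. Must a head with $K$ labels be protected by an adversary with $K$ labels, or does a much smaller one suffice?

We answer this question. Assume that the predictions of every $k$-class linear classifier differ between the groups by at most $\varepsilon$ in total variation, and put $d=\min\{k,\log_2(1/\varepsilon)\}$.

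- **Guardedness transfers.** Every $K$-class linear classifier leaks at most $5\cdot2^{-kd/(38K)}$, with no assumption on the data, the dimension or the weights (§3.2).
- **It transfers no further.** The leakage can be $e^{-O(1+kd/K)}$, and it can approach one once $K\gg kd$. At this threshold, the examples need only dimension $O(d^2\log k)$ (§3.3).
- **The exponent is explicit.** In the range given in the abstract, the worst leakage is $\varepsilon^{(1+o(1))\omega}$ with $\omega=\frac2\pi\arcsin\frac{k}{2K-k}$. Doubling the number of labels can turn $\varepsilon$ into about $\varepsilon^{0.216}$, and nothing worse (§3.4).
- **Complete recovery costs far more.** As $\varepsilon\to0$, order $k^2$ classes can recover 99% of the concept. Recovering all of it takes between $2^{\lceil k/2\rceil}$ and $2^k$ classes (§4).

The main difficulty lies in the examples, which must defeat *every* $k$-class classifier. We construct an embedding of Boolean strings under which any such classifier reads only a few bits, even if it has many more classes than the space has dimensions.

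## 2 Multiclass Guardedness

### 2.1 Preliminaries

Let $Z\in\{\bot,\top\}$ be a balanced concept, $X$ a representation and $h$ a guarding function. Write $P$ and $Q$ for the laws of $h(X)\in\mathbb R^D$ given $Z=\top$ and $Z=\bot$. Everything below depends only on this pair, so our results apply to any erasure method.

We write $\|\mu\|$ for the total variation norm of a signed measure and $t_\#\mu$ for its image under $t$. Thus $\mathrm{TV}(P,Q)=\frac12\|P-Q\|$. We use $\log$ for the binary logarithm and $\ln$ for the natural one.

A **$K$-class head** is given by affine logits $\ell_1,\dots,\ell_K$. It predicts $t(x)=\operatorname{argmax}_y\ell_y(x)$, with ties going to the smallest index.

### 2.2 Guardedness

**Definition 2.1.** The **$K$-class leakage** of $(P,Q)$ is
$$G_K=\sup_t\ \mathrm{TV}(t_\#P,t_\#Q),$$
where $t$ ranges over $K$-class heads. The pair is **$(k,\varepsilon)$-guarded** if $G_k\le\varepsilon$.

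In the terms of Ravfogel et al. (2023), $2G_K$ is the largest $L_1$ independence gap of a $K$-class head, and $G_2/2$ is the accuracy-based $\mathcal V$-information. So $k=2$ gives their accuracy-based guardedness.

Repeating a logit shows that $G_j\le G_k$ for $j\le k$. If $f_1,\dots,f_j$ are affine, then $\{f_1>0,\dots,f_j>0\}$ is the last cell of the head $(-f_1,\dots,-f_j,0)$. Hence
$$|(P-Q)(f_1>0,\dots,f_j>0)|\le G_k\qquad(j\le k-1).\tag{1}$$
Sampling from a softmax amounts to adding Gumbel noise to the biases and taking the argmax. Therefore $G_K$ also bounds the leakage of sampled labels, at any temperature.

### 2.3 $\mathcal V$-Information

Let $\widehat Y$ be a one-hot prediction whose laws in the two groups are at distance $\tau$. Log-linear models approximate every conditional law of $Z$ given $\widehat Y$, so the $\mathcal V$-information equals the mutual information. With $H_2$ the binary entropy, Fano's inequality and the bound $H_2(u)\ge2\min\{u,1-u\}$ give
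$$1-H_2\big(\tfrac{1-\tau}2\big)\le \mathrm I_{\mathcal V}(\widehat Y\to Z)\le\tau .$$
The thresholds below thus hold for $\mathcal V$-information as well.

## 3 Theoretical Analysis

### 3.1 Problem Formulation

Throughout, $2\le k<K$ and $0<\varepsilon\le\frac12$, and
$$d=\min\{k,\log(1/\varepsilon)\}\ge1 .$$
We study
$$\Psi(k,K,\varepsilon)=\sup\{G_K:\ G_k\le\varepsilon\},$$
where the supremum is over all pairs in all dimensions. If $G_2=0$, then $P=Q$ by the Cramér–Wold theorem. We will see that $\Psi$ nevertheless stays bounded away from zero as $\varepsilon\to0$.

### 3.2 When a Downstream Classifier Cannot Leak

Deleting classes at random turns a large head into a small one. The resulting signed gap is a polynomial in the deletion probability, and we extrapolate it to zero.

**Proposition 3.1.** For all $q,\delta\in(0,1)$,
$$G_K\le\frac2\delta\Big(G_k+\Pr[\mathrm{Bin}(K,q)>k]\Big)^{\frac2\pi\arcsin\frac{(1-\delta)q}{2-q}} .$$

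*Proof.* Call the base of the power $\beta$. We may assume $\beta<1$. Fix a $K$-class head and a set $A$ of labels. List the labels at $x$ as $y_0(x),\dots,y_{K-1}(x)$, by decreasing logit and with ties ordered by index. Put
$$a_r=(P-Q)(y_r\in A),\qquad F(z)=(1-z)\sum_{r=0}^{K-1}a_rz^r .$$
We have $|a_r|\le1$, and we must bound $|a_0|$.

Delete each class independently with probability $z$. The remaining head predicts $y_r(x)$ with probability $z^r(1-z)$. So $F(z)$ is its expected signed gap on $A$, where the empty head contributes zero. It follows that $|F|\le\beta$ on $[1-q,1]$.

The map $w=(1+z)/(1-z)$ sends the unit disc to the right half-plane. It sends $0$ to $1$, and $[1-q,1)$ to $[w_0,\infty)$, where $w_0=(2-q)/q>1$. In the disc,
$$|(1-z)F(z)|\le\frac{|1-z|^2}{1-|z|}\le\frac2{\operatorname{Re}w}.$$
Substitute $w=\delta+(w_0-\delta)\sin\zeta$ for $0\le\operatorname{Re}\zeta\le\pi/2$. On this strip $\operatorname{Re}w\ge\delta$, and on its right edge $w\in[w_0,\infty)$. Thus $\frac\delta2(1-z)F(z)$ is a holomorphic function of $\zeta$, bounded by $1$ on the strip and by $\beta$ on the right edge.

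The point $z=0$ corresponds to $\zeta_0=\arcsin\frac{1-\delta}{w_0-\delta}\ge\arcsin\frac{1-\delta}{w_0}$. Hadamard's three-lines theorem gives $\frac\delta2|a_0|\le\beta^{2\zeta_0/\pi}$. ∎

**Theorem 3.2.** Every $(k,\varepsilon)$-guarded pair satisfies $G_K\le5\cdot2^{-kd/(38K)}$.

*Proof.* Take $q=k/(6K)$ and $\delta=\frac12$. The binomial tail is at most $(eKq/k)^k\le2^{-k}$, so the base is at most $2^{1-d}\le1$. The exponent is at least $q/(2\pi)\ge k/(38K)$. Finally, $4\cdot2^{1/38}<5$. ∎

### 3.3 When a Downstream Classifier Can Leak

For $s\in\{\pm1\}^n$, let $\mathrm{first}(s)$ be the least $i$ with $s_i=-1$, or $\infty$ if $s$ is the all-ones string $\mathbf 1$. A *subcube* is a set obtained by fixing some coordinates.

We store $s$ near a random face of a polyhedron. The face lies on $n$ of the $nm$ bounding hyperplanes, and $s_i$ says on which side of the $i$th of these the point falls. A head that contains all the hyperplanes can find the first violated one. We show that a $k$-class head is sensitive to fewer than $2k$ of them.

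**Lemma 3.3.** Let $n,m\ge1$, $\eta>0$ and $D=2n\lceil\log k\rceil+1$. There is a bounded random map $\Phi:\{\pm1\}^n\to\mathbb R^D$ with the following properties.

(a) The label of one fixed $(nm+1)$-class head at $\Phi(s)$ determines $\mathrm{first}(s)$. If $m=1$, the label of one fixed $2^n$-class head determines $s$.

(b) For every $k$-class head $t$, there is an event of probability at least $1-\eta$ on which each nonempty level set of $t\circ\Phi$ is a subcube fixing at most $k-1$ coordinates.

(c) On the same event, $t\circ\Phi$ depends only on the coordinates in a random set $S$. This set satisfies $|S|<2k$, and $\Pr[|S|\ge u]\le\big(\frac{2ek}{mu}\big)^u$ for all integers $u\ge1$.

*Proof.* **Construction.** Put $N=nm$ and $g=2\lceil\log k\rceil$. Identify $\mathbb R^D$ with the polynomials of degree at most $ng$, with the Euclidean norm on coefficients. For $j\in U\subseteq[N]$ with $|U|\le ng$, let $e_{U,j}$ be the Lagrange polynomial equal to $1$ at $j$ and to $0$ on the rest of $U$.

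Split $[N]$ into $n$ consecutive blocks of size $m$. A *transversal* $J=\{j_1<\dots<j_n\}$ contains one point from each block. Let $V_J$ be the space of polynomials vanishing on $J$. It contains $u\mapsto\prod_{j\in J}(u-j)^2$, which is at least $1$ on $[N]\setminus J$. Choose a ball $\mathcal B_J\subset V_J$ around this polynomial whose members are at least $\frac12$ on $[N]\setminus J$. Let $E\ge1$ bound the norms of all the $e_{U,j}$ and of all points of these balls.

Draw $J$ uniformly, and then draw $T$ uniformly from $\mathcal B_J$. Independently of these and of each other, draw scales $R_j$ with $\ln(1/R_j)$ uniform on $(j\Lambda,(j+1)\Lambda)$, for $j\in[N]$. The large number $\Lambda$ is chosen below. Put $R_0=1$ and
$$\Phi(s)=T+\sum_{i=1}^ns_iR_{j_i}e_{J,j_i}.$$

**Part (a).** The polynomial $\Phi(s)$ takes the value $s_iR_{j_i}$ at $j_i$. For large $\Lambda$ it is positive on $[N]\setminus J$. Consider the head with logits $0$ and $x\mapsto-x(j)$ for $j\in[N]$. The zero logit wins if $s=\mathbf 1$. Otherwise $j_{\mathrm{first}(s)}$ wins, because $R_1>\dots>R_N$, and its block identifies $\mathrm{first}(s)$. If $m=1$, the head with logits $\sum_i\sigma_ix(i)$, for $\sigma\in\{\pm1\}^n$, predicts $\sigma=s$.

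**Part (b).** Let $f$ be a difference of two logits of $t$, with linear part $\bar f$. The map $\pi_Jx=x-\sum_{j\in J}x(j)e_{J,j}$ projects onto $V_J$. Define a vector $c=c(f,J)\in\mathbb R^{N+1}$ by
$$c_0=|f(0)|+\|\bar f\circ\pi_J\|,\qquad c_j=\bar f(e_{J,j})\ \ (j\in J),\qquad c_j=0\ \ (j\in[N]\setminus J).$$
Then
$$f(x)=f(\pi_Jx)+\sum_{j\in J}c_jx(j),\qquad f(\Phi(s))=f(T)+\sum_is_ic_{j_i}R_{j_i}.\tag{2}$$

We always have $|f(T)|\le Ec_0$. In the other direction, $c_0$ is a norm of the affine function $f|_{V_J}$. All such norms are equivalent, and thin slabs occupy a uniformly small fraction of a ball. So there is $\gamma>0$, independent of $f$, $J$ and $\Lambda$, with
$$\Pr\big[|f(T)|<\gamma c_0\mid J\big]\le\eta/(2k^2).$$

Fix $M>\max\{1/\gamma,gE\}$. Call an index $j\in\{0,\dots,N\}$ *dominant* for a nonzero vector $c$ if
$$|c_j|R_j\ge M\sum_{i\ne j}|c_i|R_i .$$
Two given nonzero terms are within a factor $MN$ of each other with probability at most $2\ln(MN)/\Lambda$. There are at most $k^2m^n$ pairs $(f,J)$. By a union bound, we can choose $\Lambda$, independently of $t$, so that with probability at least $1-\eta/2$ every nonzero $c(f,J)$ has a dominant index. Here $J$ ranges over *all* transversals. Call such scales *good*.

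With probability at least $1-\eta$, the scales are good and the drawn $(J,T)$ satisfies $|f(T)|\ge\gamma c_0$ for every $f$. On this event, (2) leaves three cases.

- If $c=0$, then $f(\Phi(s))=0$ for all $s$.
- If $0$ is dominant, then $f(\Phi(s))$ has the sign of $f(T)$ for all $s$.
- If $j_i$ is dominant, then $f(\Phi(s))$ has the sign of $c_{j_i}s_i$.

Each level set of $t\circ\Phi$ is defined by $k-1$ such comparisons. This proves (b).

**Part (c).** For good scales, let $I$ be the set of $j\in[N]$ that are dominant for some $c(f,J)$. For other scales put $I=\emptyset$. The set $I$ depends only on $t$ and the scales. We claim that $|I|<2k$.

Suppose not. For each $j\in I$, choose a witness $(f_j,J_j)$, and join the two classes compared by $f_j$ with an edge labeled $j$. This multigraph has $k$ vertices and at least $2k$ edges. By Lemma A.1 it has a cycle of length at most $g$. Let $C$ be the set of labels on the cycle. A signed sum of the functionals $\bar f_j$, $j\in C$, vanishes, so they are linearly dependent.

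Put $U=\bigcup_{j\in C}J_j$. Then $C\subseteq U$ and $|U|\le ng$. For $i\in C$, let $v_i=R_ie_{U,i}$. With $c=c(f_j,J_j)$, the linear part of the first identity in (2) gives $|\bar f_j(v_i)-c_iR_i|\le Ec_0$. Since $j$ is dominant,
$$\left|\frac{\bar f_j(v_i)}{c_jR_j}-\mathbb 1[i=j]\right|\le\frac EM<\frac1g .$$
The matrix $(\bar f_j(v_i))_{j,i\in C}$ is therefore invertible. This contradicts the dependence and proves the claim.

Set $S=\{i:j_i\in I\}$. By the three cases above, $t\circ\Phi$ depends only on the coordinates in $S$. Given the scales, the events $j_i\in I$ are independent, and their probabilities sum to $|I|/m\le2k/m$. Hence $\Pr[|S|\ge u]\le(2k/m)^u/u!$, which gives (c). ∎

Given laws $\tilde P,\tilde Q$ on the cube, draw $s$ from either law independently of $\Phi$, and let $P,Q$ be the resulting laws of $\Phi(s)$. Part (a), and part (b) after conditioning on the randomness of $\Phi$, give
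$$G_{nm+1}\ge\mathrm{TV}(\mathrm{first}_\#\tilde P,\mathrm{first}_\#\tilde Q),\tag{3}$$
$$G_k\le\eta+\max_{\mathcal C}\sum_{C\in\mathcal C}|\tilde P(C)-\tilde Q(C)|.\tag{4}$$
Here $\mathcal C$ ranges over partitions into at most $k$ subcubes, each fixing at most $k-1$ coordinates.

Call $\tilde P,\tilde Q$ **$r$-wise indistinguishable** if they have the same marginal on every set of at most $r$ coordinates. For such laws, (c) gives
$$G_k\le\eta+\sup_t\Pr[|S|>r].\tag{5}$$

**Theorem 3.4.** There are absolute constants $c,C>0$ such that, for all $k,K,\varepsilon$, some $(k,\varepsilon)$-guarded pair in dimension at most $C(Kd/k)\log k$ satisfies
$$G_K\ge\max\big\{c\,e^{-Ckd/K},\ 1-C\,e^{-cK/(kd)}\big\}.$$
The two laws can be taken to have equal means.

*Proof.* We first construct pairs with $G_k<\varepsilon$, taking $\eta$ small enough in each use of Lemma 3.3.

Suppose $K\ge26k$. Put
$$m=\lceil k/d\rceil,\qquad n=\lfloor(K-1)/m\rfloor,\qquad r=\lfloor11d\rfloor .$$
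Since $k/d\le m\le2k/d$, we have $Kd/(2k)-1\le n\le Kd/k$. In particular, $n>r$ and $n\ge Kd/(4k)$, so $r^2/n\le484\,kd/K$.

Embed the $r$-wise indistinguishable laws of Lemma A.2. That lemma and (3) give both lower bounds, and $n\le Kd/k$ gives the dimension bound. If $d=k$, then $|S|<2k<r$ always. If $d=\log(1/\varepsilon)$, then
$$\Pr[|S|>r]\le(2e/11)^{11d}\le\varepsilon^{11}.$$
In both cases (5) gives $G_k<\varepsilon$.

Suppose $K<26k$. The second bound is vacuous for large $C$, and the first follows once $G_K\ge2^{-d-1}$. If $d=\log(1/\varepsilon)$, take two laws on $\{0,1\}\subset\mathbb R$ at distance $\varepsilon/2$. If $d=k$, take $n=k$ and $m=1$, and embed the uniform laws on strings of even and of odd parity. They are $(k-1)$-wise indistinguishable, and their masses at $\mathbf 1$ differ by $2^{1-k}$. Now apply (3) and (4).

Finally, mix each law with a point mass of tiny weight $\eta'$, placing the two points so that the means agree. Every $G_j$ changes by at most $2\eta'$. For small $\eta'$, guardedness is preserved, and the lower bounds hold after adjusting the constants. ∎

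Equal means imply that the log-linear $\mathcal V$-information of the representation is exactly zero (Belrose et al., 2023). These examples are thus also perfectly guarded in the original, information-theoretic sense.

Combining Theorems 3.2 and 3.4 with the monotonicity of $G_K$ locates the threshold.

**Corollary 3.5.** For each $\eta\in(0,\frac12)$ there are $c_\eta,C_\eta>0$ with the following properties.

- If $K\le c_\eta kd$, every $(k,\varepsilon)$-guarded pair has $G_K\le\eta$.
- If $K\ge C_\eta kd$, some $(k,\varepsilon)$-guarded pair in dimension $O_\eta(d^2\log k)$ has $G_K\ge1-\eta$.

### 3.4 The Exact Exponent

Define $\omega(p)=\frac2\pi\arcsin\frac p{2-p}$, and note that $p/\pi\le\omega(p)\le p$.

**Theorem 3.6.** Along any sequence of parameters with $\frac kK\ln\frac1\varepsilon\to\infty$ and $\frac1k\ln\frac1\varepsilon\to0$,
$$\Psi(k,K,\varepsilon)=\varepsilon^{(1+o(1))\,\omega(k/K)} .$$

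*Proof.* Put $p=k/K$ and $L=\ln(1/\varepsilon)$. Then $\omega(p)L\to\infty$ and $L=o(k)$. Fix $\delta\in(0,\frac12)$. Below, $o_\delta(1)$ denotes a quantity that tends to zero with $\delta$, uniformly in the parameters. We use the fact that $\arcsin(ax)/\arcsin x\to1$ as $a\uparrow1$, uniformly in $x\in(0,1]$.

**Upper bound.** Apply Proposition 3.1 with $q=(1-\delta)p$. By the Chernoff bound, the binomial tail is at most $e^{-\delta^2k/2}$, which is eventually below $\varepsilon$. Also $\frac{(1-\delta)q}{2-q}\ge(1-\delta)^3\frac p{2-p}$. Hence
$$\Psi\le\frac4\delta\,\varepsilon^{(1-o_\delta(1))\omega(p)}.$$

**Lower bound.** Two laws on two points show that $\Psi\ge\varepsilon$. This suffices when $p>1-\delta$, because then $\omega(p)=1-o_\delta(1)$.

For $p\le1-\delta$, put $\rho=\delta p$. Take the series $\varphi(z)=\sum_v\varphi_vz^v$ and the numbers $\lambda$ and $W=33(1+\lambda)$ from Lemma A.3. Let $n=K-1$. Let $U_v$ be the law of the string obtained from $\mathbf 1$ by drawing $v$ positions uniformly with replacement and setting them to $-1$. The signed measure
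$$\mu=\frac1W\sum_v\varphi_vU_v$$
has total mass zero and norm at most one. So $\mu=\tilde P-\tilde Q$ for two probability laws. Embed them with $m=1$. By (3),
$$G_K\ge\mu(\mathbf 1)=\frac{e^{-\lambda}}{33(1+\lambda)},\qquad\text{where }\lambda\le(1+o_\delta(1))\,\omega(p)L+O_\delta(1).$$

It remains to check guardedness. Let $C$ fix $a$ coordinates to $-1$ and $b$ coordinates to $+1$, with $a+b\le k-1$. Inclusion–exclusion gives
$$W\mu(C)=\sum_{i=0}^a(-1)^i\binom ai\varphi\Big(1-\frac{b+i}n\Big).$$
This is an $a$th finite difference with step $1/n$, and its nodes lie in $[1-p,1]$. Put $\kappa=\delta^3k/20\le n\delta^2\rho/10$. Cauchy's estimate and Lemma A.3(ii) give
$$|\mu(C)|\le8\cot(\delta/2)\,\varepsilon^{1+\delta}\,\frac{a!}{\kappa^a}.$$

Put $a_0=\lfloor\kappa\rfloor$. A partition has only one cell with $a=0$, namely the cell containing $\mathbf 1$. For $1\le a\le a_0$ we have $a!/\kappa^a\le1/\kappa$, and there are at most $k$ cells. So the cells with $a\le a_0$ contribute $O_\delta(\varepsilon^{1+\delta})$ to (4).

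If $a>a_0$, membership in $C$ requires that $a_0$ specified positions are all drawn. Since $n\rho\ge10\kappa$,
$$U_v(C)\le\binom v{a_0}\frac{a_0!}{n^{a_0}}\le(1+\rho)^v\frac{a_0!}{(n\rho)^{a_0}}\le(1+\rho)^v\,10^{-a_0}.$$
By Lemma A.3(i), these cells contribute at most $k10^{-a_0}$. This is $o(\varepsilon)$, because $L=o(k)$. With $\eta=\varepsilon/2$, (4) eventually gives $G_k\le\varepsilon$.

In both bounds, take logarithms and divide by $\omega(p)L$. Pass to the limit along the sequence, and then let $\delta\to0$. ∎

## 4 Complete Recovery

The multiclass construction of Ravfogel et al. (2023) recovers the entire concept. By Corollary 3.5, $O(k^2)$ classes can recover any fixed fraction of it, however small $\varepsilon$ is. Removing the remaining error takes exponentially many classes.

**Theorem 4.1.**

(a) If $K\ge2^k$, then for every $\varepsilon>0$ some $(k,\varepsilon)$-guarded pair has $G_K=1$.

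(b) If $K<2^{\lceil k/2\rceil}$, then $\Psi(k,K,\varepsilon_0)\le1-\varepsilon_0$ for some $\varepsilon_0>0$ that depends only on $k$.

*Proof.* For (a), embed the two parity laws with $n=k$ and $m=1$. Inequality (4) gives $G_k\le\eta$, and the second head of Lemma 3.3(a) recovers the parity. See App. A.4 for (b). ∎

## 5 Related Work

Belrose et al. (2023) characterize log-linear guardedness by equality of the group means. Recent nonlinear erasers aim at full independence (Akbari et al., 2026; Simai et al., 2026). Our results concern the adversaries between these two extremes. For $k=2$, Zaitsev (1998) constructed planar laws that nearly agree on all half-planes but differ by $\frac12$ on a quadrant. We know of no earlier matching bounds for general $k$, $K$ and $\varepsilon$.

The closest result comes from discrete choice. Chierichetti et al. (2024) show that exact winner distributions on slates of size $\Theta(\sqrt K)$ are necessary and sufficient to predict choices among $K$ items to constant error. If logits are read as utilities, their upper bound anticipates the $k^2$ scale of Theorem 3.2 as $\varepsilon\to0$. That scale goes back to approximate inclusion–exclusion (Linial and Nisan, 1990). A lower bound for slates need only defeat the sub-heads of one fixed head, whereas guardedness requires defeating all heads. Lemma 3.3 achieves this, and does so in low dimension.

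Several of our tools are borrowed.

- The duality between bounded indistinguishability and approximate degree is due to Bogdanov et al. (2016). Bogdanov et al. (2019) and Huang and Viola (2022) prove degree–weight tradeoffs, which are Boolean counterparts of our $k\log(1/\varepsilon)$ scale. The amplification in Lemma A.2 is a dual form of an argument of Beigel (1994).
- The analytic step of Proposition 3.1 is a version of an inequality of Borwein et al. (1999), and $\omega$ is the classical harmonic measure of a radial slit. Similar extrapolation arguments appear in population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017). The zeros in Lemma A.3 adapt those of Newman (1964).
- The polyhedron in Lemma 3.3 comes from neighborly polytopes (Gale, 1963). App. A.4 combines a compactification in the style of Fulton and MacPherson (1994) with the halving idea behind decision-tree rank (Blum, 1992).

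## 6 Conclusion

To keep the leakage of every $K$-class head below a fixed level $\eta\ge\varepsilon$, it is necessary and sufficient to guard against an adversary with order $\max\{\sqrt K,\ K/\log(1/\varepsilon)\}$ classes. A tighter tolerance thus allows an adversary that is smaller by only a logarithmic factor. No positive tolerance allows it to go below order $\sqrt K$. Any stronger claim about a large head must use more about the representation than its guardedness.

## Limitations

The results are worst-case statements about population distributions, and we report no experiments. The examples use widely separated scales, and we do not claim that trained representations resemble them. The exact exponent is proved only in the range of Theorem 3.6. Elsewhere it is determined up to constants. Theorem 4.1 leaves a factor of two in the exponent.

## Ethical Considerations

Our bounds control demographic parity for a binary attribute and a single prediction. They do not establish other fairness properties, and they do not cover many predictions observed together.

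## A Appendix

### A.1 Short Cycles

The following is the standard Moore bound.

**Lemma A.1.** A loopless multigraph with $k\ge2$ vertices and at least $2k$ edges has a cycle of length at most $2\lceil\log k\rceil$. Two parallel edges count as a cycle.

*Proof.* Repeatedly delete vertices of degree at most two. Deleting every vertex would remove at most $2(k-1)$ edges, so a subgraph of minimum degree at least three remains. Put $b=\lceil\log k\rceil$. If there is no cycle of length at most $2b$, the non-backtracking walks of length at most $b$ from a vertex of this subgraph have distinct endpoints. There are at least $3\cdot2^b-2>k$ such walks, a contradiction. ∎

### A.2 Indistinguishable Laws on the Cube

We use the following theorem (Buhrman et al., 1999; de Wolf, 2008). There is $c_0>0$ such that, for $2^{-n}\le\beta\le\frac13$, every polynomial within $\beta$ of the indicator of $\mathbf 1$ throughout $\{\pm1\}^n$ has degree at least $c_0\sqrt{n\ln(1/\beta)}$.

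**Lemma A.2.** There is an absolute constant $C_1$ such that, for $1\le r<n$, some $r$-wise indistinguishable laws on $\{\pm1\}^n$ satisfy
$$\mathrm{TV}(\mathrm{first}_\#\tilde P,\mathrm{first}_\#\tilde Q)\ge\max\Big\{\tfrac23e^{-C_1r^2/n},\ 1-2^{-\lfloor n/(C_1r^2)\rfloor}\Big\}.$$

*Proof.* Fix an integer $C_1>\max\{1,c_0^{-2}\}$. It suffices to attain each bound separately.

Let $E_r>0$ be the least uniform error of a polynomial of degree at most $r$ approximating the indicator of $\mathbf 1$. By linear programming duality, some signed measure of norm $2$ annihilates all such polynomials and has mass $2E_r$ at $\mathbf 1$. Its positive and negative parts $A$ and $B$ are $r$-wise indistinguishable probability laws, with $A(\mathbf 1)=2E_r$ and $B(\mathbf 1)=0$.

Put $\beta=\frac13e^{-C_1r^2/n}$. If $\beta\ge2^{-n}$, the cited theorem gives $E_r>\beta$. Otherwise, the two parity laws differ at $\mathbf 1$ by $2^{1-n}>2\beta$. This proves the first bound.

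For the second bound, put $n_0=C_1r^2$ and $b=\lfloor n/n_0\rfloor$, and assume $b\ge1$. Take $A$ and $B$ as above on $n_0$ bits. The cited theorem gives $\alpha:=A(\mathbf 1)>\frac23$. Write
$$\nu=(A-B)/\alpha=\delta_{\mathbf 1}+\theta A'-B/\alpha,$$
where $\theta=(1-\alpha)/\alpha<\frac12$ and $A'$ is a probability law with no mass at $\mathbf 1$. On $b$ blocks of $n_0$ bits, define
$$\mu=\sum_{i=1}^b(-\theta)^{b-i}\,\delta_{\mathbf 1}^{\otimes(i-1)}\otimes\nu\otimes A'^{\otimes(b-i)},$$
and set the unused bits to $+1$. Each summand annihilates polynomials of degree at most $r$. The sum telescopes to $\mu=\mu'-(-\theta)^bA'^{\otimes b}$, where
$$\mu'=\delta_{\mathbf 1}^{\otimes b}-\frac1\alpha\sum_{i=1}^b(-\theta)^{b-i}\,\delta_{\mathbf 1}^{\otimes(i-1)}\otimes B\otimes A'^{\otimes(b-i)} .$$

Each term of $\mu'$ has a single sign, and different terms give disjoint sets of values of $\mathrm{first}$. So $\|\mathrm{first}_\#\mu'\|=\|\mu'\|$, and hence $\|\mathrm{first}_\#\mu\|\ge\|\mu\|-2\theta^b$. Also $\|\mu\|\ge2$, since $\mu$ has total mass zero and $\mu(\mathbf 1)=1$. The normalized positive and negative parts of $\mu$ therefore attain distance at least $1-\theta^b$. ∎

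### A.3 A Nearly Extremal Power Series

**Lemma A.3.** Let $0<\delta<\frac12$ and $0<p\le1-\delta$. Put $\rho=\delta p$ and $L=\ln(1/\varepsilon)$. There are $\lambda>0$ and a real series $\varphi(z)=\sum_{v\ge0}\varphi_vz^v$ such that:

(i) $\varphi(0)=e^{-\lambda}$, $\varphi(1)=0$ and $\sum_v|\varphi_v|(1+\rho)^v\le33(1+\lambda)$;

(ii) $|\varphi|\le8\cot(\delta/2)\,\varepsilon^{1+\delta}$ at all complex points within $\delta^2\rho/10$ of $[1-p,1]$;

(iii) $\lambda\le\frac{(1+\delta)L}{\pi/2-\delta}\arcsin\frac{(1+\delta)p}{2-p}+O_\delta(1)$.

*Proof.* Put $w_*=\frac{2-p}{(1+\delta)p}$, so that $1/w_*\le1-\delta$. Define $\Delta>0$ by $\frac\pi\Delta(\frac\pi2-\delta)=(1+\delta)L$. For $j\ge1$, let $w_j=w_*\cosh((j-\frac12)\Delta)$ and $z_j=\frac{w_j-1}{w_j+1}\in(0,1)$. With $w=\frac{1+z}{1-z}$, define the Blaschke product
$$B(z)=\prod_{j\ge1}\frac{z_j-z}{1-z_jz}=\prod_{j\ge1}\frac{w_j-w}{w_j+w}.$$
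It converges locally uniformly in the disc, because $\sum_j1/w_j<\infty$. Set
$$\lambda=-\ln B(0),\qquad\psi(z)=(1-z)^2B(z),\qquad\varphi(z)=(1-z)\,\psi\Big(\frac z{1+\rho}\Big).$$

**Part (i).** The values at $0$ and $1$ are immediate. On the unit circle, $|1-z|\le2|z-z_j|$. So every partial product $B_n$ satisfies there
$$|(1-z)^2B_n'(z)|\le\sum_j\frac{|1-z|^2(1-z_j^2)}{|z-z_j|^2}\le8\sum_j\ln\frac1{z_j}=8\lambda .$$
The maximum principle and passage to the limit give $|\psi'|\le4+8\lambda$ in the disc. By Parseval and Cauchy–Schwarz, the Taylor coefficients of $\psi$ have absolute sum at most $1+\frac\pi{\sqrt6}(4+8\lambda)\le11(1+\lambda)$. The factor $1-z$ multiplies the weighted sum in (i) by at most $2+\rho\le3$.

**The size of $B$.** Write $w=w_*\cosh(s+i\theta)$, with $s\in\mathbb R$ and $0\le\theta<\pi/2$. The identity $\frac{\cosh a-\cosh t}{\cosh a+\cosh t}=\tanh\frac{a+t}2\tanh\frac{a-t}2$ gives
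$$-\ln|B(z)|=\sum_{j\in\mathbb Z}f_\theta\big(s+(j-\tfrac12)\Delta\big),\qquad f_\theta(u)=\frac12\ln\frac{\cosh u+\cos\theta}{\cosh u-\cos\theta}.$$
The function $f_\theta(u)$ is nonnegative and decreases in both $|u|$ and $\theta$. Its integral over $u$ is $\pi(\frac\pi2-\theta)$. Indeed, the integral vanishes at $\theta=\pi/2$, and its derivative in $\theta$ is $-\pi$ by the formula $\int_{\mathbb R}\frac{du}{\cosh u+\cos\theta}=\frac{2\theta}{\sin\theta}$.

The superlevel sets of $f_\theta$ are intervals. The number of grid points in an interval differs from its length divided by $\Delta$ by at most one. Integrating over the levels gives, for $\theta>0$,
$$\Big|\sum_jf_\theta\big(s+(j-\tfrac12)\Delta\big)-\frac\pi\Delta\Big(\frac\pi2-\theta\Big)\Big|\le f_\theta(0)=\ln\cot\frac\theta2.\tag{6}$$

**Part (iii).** At $z=0$ we have $s=0$ and $\cos\theta=1/w_*\le1-\delta$. Thus $\frac\pi2-\theta=\arcsin(1/w_*)$, and the error in (6) is $O_\delta(1)$.

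**Part (ii).** By monotonicity in $\theta$ and (6), $|B|\le\cot(\delta/2)\varepsilon^{1+\delta}$ wherever $\theta\le\delta$. Let $z=z_0+\zeta$, with $z_0\in[1-p,1]$ and $|\zeta|\le\delta^2\rho/10$. The point $z/(1+\rho)$ lies in the disc and corresponds to $w=\frac{1+\rho+z}{1+\rho-z}$.

At $z=z_0$, this value is real and at least $w_*$. Adding $\zeta$ changes its numerator and denominator by relative amounts at most $\delta^2/10$. So $v:=w/w_*=x(1+\xi)$, with $x\ge1$ and $|\xi|\le\delta^2/4$. Now
$$\cosh s=\tfrac12(|v+1|+|v-1|)\le x(1+|\xi|),\qquad\cosh s\cos\theta=\operatorname{Re}v\ge x(1-|\xi|).$$
Hence $\tan^2(\theta/2)\le|\xi|$, and so $\theta\le\delta$. The remaining factors of $\varphi$ have product at most $8$ in modulus. ∎

### A.4 Complete Recovery: the Lower Bound

*Proof of Theorem 4.1(b).* There are finitely many $K<2^{\lceil k/2\rceil}$, so we may fix one. If the claim fails, there are pairs $(P_n,Q_n)$ with $G_k\to0$ and $K$-class heads whose gaps tend to $1$. We show that this forces $K\ge2^{\lceil k/2\rceil}$.

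We may assume that the logits are almost surely distinct. To see this, replace $\ell_y$ by $\ell_y-\tau y$. The prediction converges pointwise as $\tau\downarrow0$, and ties have positive probability for only countably many $\tau$.

**A compact limit.** Let $\ell\in\mathbb R^K$ have distinct entries, and let $S\subseteq[K]$ with $|S|\ge2$. Obtain $u_S(\ell)$ by restricting $\ell$ to $S$, subtracting the mean and normalizing. It lies in the unit sphere $\Sigma_S$ of the sum-zero subspace of $\mathbb R^S$.

Let $\Omega$ be the closure in $\prod_S\Sigma_S$ of the set of points $(u_S(\ell))_S$. The coordinates with $|S|=2$ take two values each and define a strict order on $[K]$. So the winning label $y$ is a locally constant function on $\Omega$.

Push $P_n$ and $Q_n$ to $\Omega$ through the logits, and pass to weak limits along a subsequence. The difference $\mu$ of the limits satisfies $\|y_\#\mu\|=2\ge\|\mu\|$. Hence $\mu\ne0$, and $\mu$ has a single sign on each fiber of $y$.

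Call a signed measure on $\Omega$ **$r$-null** if it annihilates every product $f_1(u_{S_1})\cdots f_j(u_{S_j})$ with $0\le j\le r$ and each $f_i$ odd and continuous. We claim that $\mu$ is $(k-1)$-null.

By density, it suffices to take spherical harmonics of odd degree. Each such harmonic satisfies $f(u)=a\int\operatorname{sgn}(v\cdot u)f(v)\,dv$ for a constant $a$, because the hemispherical transform has nonzero multipliers in odd degrees (Rubin, 1999). On a circle or a two-point sphere this is elementary. Now $\operatorname{sgn}(v\cdot u_S)$ is the sign of an affine function of the representation. By (1), a product of $j\le k-1$ such signs has integral at most $2^jG_k$ in absolute value against $P_n-Q_n$. Integrating over the vectors $v$ and letting $n\to\infty$ proves the claim.

The theorem now follows from the next lemma, with $r=k-1$ and $W=[K]$. ∎

**Lemma A.4.** Let $\mu\ne0$ be $r$-null and have a single sign on each fiber of $y$. If $y\in W$ holds $|\mu|$-almost everywhere, then $|W|\ge2^{\lfloor r/2\rfloor+1}$.

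*Proof.* The total mass of $\mu$ is zero, so $|W|\ge2$. This settles $r\le1$. For $r\ge2$, we find a nonzero restriction of $\mu$ that is $(r-2)$-null and has at most $|W|/2$ winners. Induction then finishes the proof.

**Clusters.** Fix a point of $\Omega$ and a sequence of logit vectors that converges to it. Write $\operatorname{diam}S$ for the range of the logits on $S$ along this sequence. For $S\subseteq S'$ with $|S|\ge2$, there are two possibilities.

- If $u_{S'}$ is constant on $S$, then $\operatorname{diam}S=o(\operatorname{diam}S')$.
- Otherwise $\operatorname{diam}S'=O(\operatorname{diam}S)$, and $u_S$ is obtained by restricting, centering and normalizing $u_{S'}$.

Call $S\subseteq W$ with $|S|\ge2$ a *cluster* if $u_{S'}$ is constant on $S$ whenever $S\subsetneq S'\subseteq W$. Let $\operatorname{top}(S)\subsetneq S$ be the set where $u_S$ is largest. We need three facts.

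1. *Intersecting clusters are nested.* Otherwise $u_{S\cup S'}$ would be constant on both, and hence constant. This is impossible for a unit vector with sum zero.

2. *Each $S\subseteq W$ with $|S|\ge2$ lies in exactly one cluster $\hat S$ for which $u_{\hat S}$ is nonconstant on $S$.* The set $\hat S=\{j\in W:\operatorname{diam}(S\cup\{j\})=O(\operatorname{diam}S)\}$ has these properties. Any other candidate is contained in $\hat S$ and has comparable diameter. Being a cluster, it must equal $\hat S$.

3. *If $S$ is a cluster and $|\operatorname{top}(S)|\ge2$, then $\operatorname{top}(S)$ is a cluster.* Its diameter is $o(\operatorname{diam}S)$. Every other label of $W$ is eventually at distance at least a constant times $\operatorname{diam}S$ from it.

**Restricting to a cluster costs two degrees.** A continuous function on $\Sigma_S$ can be written as
$$f(u)=f_{\rm odd}(u)+\sum_{i\in S}\big(f_{\rm even}(u)\,u_i\big)\,u_i .$$
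This is a sum of products of at most two odd functions. Let $g$ be a product of at most $r-2$ odd continuous functions of the coordinates of $\Omega$. Then $(u_S)_\#(g\mu)=0$. In particular, $g\mu$ gives zero mass to $\{u_S\in A\}$ for every Borel set $A$.

By Fact 2, this event is a disjoint union, over $S\subseteq S'\subseteq W$, of events
$$\{S'\text{ is a cluster},\ u_{S'}\in A_{S'}\},$$
where the sets $A_{S'}$ are Borel and $A_S=A$. Downward induction on $|S|$ shows that $g\mu$ gives zero mass to every event of this form. The restriction of $\mu$ to any such event is therefore $(r-2)$-null.

**Halving the winners.** Call a cluster $S$ an *exit* if $|S|>|W|/2\ge|\operatorname{top}(S)|$. Consider the chain $S_0=W$, $S_{i+1}=\operatorname{top}(S_i)$. Almost everywhere, each of its members contains the winner. By Fact 3, its last member of size greater than $|W|/2$ is an exit, which we call $S_*$.

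Among the pairs $(S,T)$ for which
$$\mathcal E=\{S\text{ is an exit},\ \operatorname{top}(S)=T\}$$
has $|\mu|(\mathcal E)>0$, choose one with $|S|$ largest. By the previous step, the restriction of $\mu$ to $\mathcal E$ is $(r-2)$-null.

Almost everywhere on $\mathcal E$, maximality gives $|S_*|\le|S|$. Both sets have more than $|W|/2$ elements, so $S_*\subseteq S$ by Fact 1. Let $j$ be the first index with $S_j\subseteq S$. If $j=0$, then $S=S_0$. If $j\ge1$, Fact 1 gives $S\subsetneq S_{j-1}$. Then $u_{S_{j-1}}$ is constant on $S$, and $S$ contains its set of maximizers $S_j$. This forces $S=S_j$.

In either case $T=S_{j+1}$ contains the winner. The restriction of $\mu$ to $\mathcal E$ thus has all its winners in $T$, and $|T|\le|W|/2$. ∎
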